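# THE LIMITS OF RESOLVING THE SLATER CONUNDRUM: A DICHOTOMY FOR LINEAR CONSTRAINT SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martin, Ryan and Stern showed that many constraint spaces admitting Slater points carry singular dual functionals, and gave conditions under which a linear program can ignore them. We determine, up to approximation, which constraint systems allow this for every objective. Consider linear inequalities given by a bounded operator on a separable Banach space, with the origin as a Slater point. The variables are either free, or nonnegative in $c_0$ or $\ell_p$, $1\le p<\infty$. Exactly one of two cases occurs. In the first, every nearby system whose constraint space is an Archimedean Riesz space without continuum many disjoint elements has a continuum of solvable objectives whose optimal prices are all singular. In the second, the system is a limit of systems in $\ell_\infty$ for which no optimal price of any continuous linear objective has a singular part. The cardinality restriction is sharp. With free variables, a bounded feasible region falls in the second case exactly when the decision space is isomorphically polyhedral. With nonnegative variables in $\ell_p$ or $L_p[0,1]$, $1<p<\infty$, a bounded feasible region always falls in the first.

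**Key words.** Infinite dimensional linear programming, singular multipliers, Riesz spaces, James boundaries

**AMS subject classifications.** 46B20, 46N10, 90C46, 90C48

## 1. Introduction.

Slater's condition produces an optimal dual solution, but in infinite dimensions that solution need not assign prices to individual constraints. Martin, Ryan and Stern [15] proved that every infinite dimensional Riesz space with an order unit that is $\sigma$-order complete or has the projection property carries a nonzero singular functional. They named the resulting tension the *Slater conundrum*. They also gave two sets of conditions on a linear program under which the singular part of an optimal dual solution can be discarded.

This paper asks how far such conditions can be improved. The modeler may change the constraint space, rewrite the constraints and move the feasible region slightly. We show that either this freedom removes singular prices completely, or a continuum of objectives always has only singular prices. The assumptions are stated in Section 1.2.

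### 1.1. Motivation.

Our first example shows that the decision space matters as well as the constraint space.

**Example 1.1.** Let $H$ be a separable Hilbert space of dimension at least two, and let $(a_n)$ be dense in its unit sphere. The constraints
$$\langle a_n,x\rangle\le 1,\qquad n=1,2,\dots,$$
describe the unit ball, and the origin is a Slater point in the constraint space $\ell_\infty$. Maximize $\langle v,x\rangle$, where $v$ is a unit vector different from every $a_n$. No constraint is active at the optimum $x=v$. By complementary slackness, every optimal price is singular.

In finite dimensions we can replace the ball by a nearby polytope, and the difficulty disappears. In $\ell_2$ no nearby system in $\ell_\infty$ or $L_\infty[0,1]$ avoids it (Theorem 3.4). By contrast, the unit ball $\{x:\pm x_n\le1\}$ of $c_0$ causes no difficulty. There a singular price adds to the dual cost and annihilates the left-hand sides, so it is never used. ◁

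One might hope that it suffices to have an active constraint at every boundary point. It does not.

**Example 1.2.** On $c_0$ consider
$$a_n(x):=\frac{1}{1-2^{-n}}\sum_{i=1}^n2^{-i}x_i\le1,\qquad n=1,2,\dots.$$
The $n$th constraint says that $\sum_{i\le n}2^{-i}(x_i-1)\le0$, and these sums are eventually strictly decreasing. At each feasible point, all but finitely many constraints are therefore uniformly slack. Hence every objective that attains its optimum has only finitely supported optimal prices.

The objective $\varphi(x)=\sum_i2^{-i}x_i$ has the unattained optimal value $1$. Suppose a feasible dual solution has summable part $(\lambda_n)$ and singular mass $s$. Since $a_n\to\varphi$, dual feasibility reads
$$s+\sum_{n\ge i}\frac{\lambda_n}{1-2^{-n}}=1\qquad\text{for all }i.$$
This forces $\lambda=0$. Multiplying the rows by positive factors tending to $1$ leads to the same conclusion, so a repair needs new rows. Those rows have limit functionals of their own, which must also be priced. ◁

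### 1.2. Our Contributions.

We study systems $Ax\preceq e$, $x\in C$. Here $C$ is a closed convex cone in a separable Banach space $X$, $e$ is an order unit of an Archimedean Riesz space $Y$, and $A$ is bounded. We call $Y$ *narrow* if it does not contain continuum many pairwise disjoint nonzero elements. The spaces $\ell_\infty$, $C[0,1]$ and $L_\infty(\mu)$ for $\sigma$-finite $\mu$ are narrow.

Our first result is a lower bound, valid for every such cone $C$ (Theorem 3.2). In a narrow system, either countably many nonnegative combinations of the constraints suffice to make one active wherever the system is tight, or a continuum of solvable objectives has only singular optimal prices. Narrowness cannot be relaxed (Example 3.3). As a consequence, the hypotheses of Theorems 4.2 and 4.3 in [15] fail for every narrow system with a bounded feasible region in the nonnegative cone of $\ell_p$ or $L_p[0,1]$, $1<p<\infty$. So does any other condition on the constraints that gives the same conclusion for all objectives.

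Our second result is a matching construction (Theorem 4.6). It applies when $C=X$, or when $C$ is the nonnegative cone of $c_0$ or $\ell_p$, $1\le p<\infty$. If the countable alternative above holds, then the system can be approximated by systems in $\ell_\infty$ in which *every* optimal price of *every* continuous linear objective is summable. This includes the unattained objectives of Example 1.2.

For these cones the two results give the dichotomy of the abstract (Theorem 4.7). Having fewer than continuum many solvable objectives with only singular prices is a very weak way to resolve the conundrum, and having no singular part in any optimal price is a very strong way. Among narrow systems, the two notions have the same closure.

### 1.3. Literature Review.

Conditions that exclude singular multipliers go back to Rockafellar and Wets [18] and Ponstein [17]. After [15], Ghate [10] studied countably infinite programs, and Basu, Martin and Ryan [1] studied how pricing depends on the constraint space in semi-infinite programs. Hantoute, Kruger and López [12] restore strong duality for countable convex systems by adding a term at infinity to the Lagrangian. These works analyze a given formulation, whereas we consider all nearby formulations.

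The closest earlier work is in Banach space geometry. Lindenstrauss and Phelps [13] proved that a bounded convex body in an infinite dimensional reflexive space has uncountably many extreme points. Fonf [5, 6, 7] connected countable boundaries with copies of $c_0$ and with polyhedral norms. For free variables, bounded regions and $Y=\ell_\infty$, his results already yield one objective with only singular prices when $X$ is not isomorphically polyhedral. Our proof of Theorem 3.4 adapts his argument to cones, and the rescaling of rows in Theorem 4.6 is also his device.

Deville, Fonf and Hájek [3] approximate convex bodies in separable polyhedral spaces by polytopes. Lemma A.2 borrows their use of weak\* small pieces. Fonf, Smith and Troyanski [8] deduce polyhedrality from boundaries covered by countably many suitable pieces, a hypothesis like that of Theorem 4.4. Polyhedrality of a given norm does not control all dual extreme points; see Livni [14] and the hierarchy of Fonf and Veselý [9]. The dual sets needed here may be nonsymmetric, have empty interior and lie in spaces such as $\ell_2$. With sign constraints they are tested only on a cone.

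We borrow three further ideas. The Cantor scheme in Lemma 3.1 is the usual one for open graphs [4]. The link between $\sigma$-order continuity and nowhere dense zero sets, which underlies Theorem 3.2, goes back at least to Veksler [20]. The flatness in Section 4.2 is modeled on the asymptotic property that Godefroy, Kalton and Lancien [11] used to characterize subspaces of $c_0$.

Section 2 fixes definitions, Section 3 proves the lower bound, and Section 4 gives the construction and the dichotomy. The appendices contain the auxiliary proofs.

## 2. Slater Systems and Their Geometry.

### 2.1. Duality.

Throughout, $X$ is a real separable Banach space with closed unit ball $B_X$, and $C\subseteq X$ is a closed convex cone. We write $B$ for the closed unit ball of $X^*$ and $\mathfrak c$ for the cardinality of the continuum.

**Definition 2.1.** A *Slater system* on $C$ consists of an Archimedean Riesz space $Y$, an order unit $e$ of $Y$, and a linear map $A:X\to Y$ such that $|Ax|\preceq M\|x\|e$ for some constant $M$. It is *narrow* if $Y$ is narrow. Its *load* is
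$$\rho(x)=\inf\{t\ge0:Ax\preceq te\}.$$
The *distance* between two systems with loads $\rho,\rho'$ is $\sup_{x\in C\cap B_X}|\rho(x)-\rho'(x)|$.

Since $Y$ is Archimedean, $Ax\preceq\rho(x)e$. The feasible region is thus $\{x\in C:\rho(x)\le1\}$. It is bounded if and only if $\rho\ge\delta\|\cdot\|$ on $C$ for some $\delta>0$. An objective $\varphi\in X^*$ gives the programs
$$\sup\{\varphi(x):Ax\preceq e,\ x\in C\},\tag{P}$$
$$\inf\{\psi(e):\psi\text{ positive and linear on }Y,\ \psi(Ax)\ge\varphi(x)\text{ for all }x\in C\}.\tag{D}$$
Up to signs, these are the linear programs of [15] with the origin as Slater point. When $C=X$, any Slater point can be translated to the origin. If (P) has a finite value, then (D) has an optimal solution with the same value [15, Corollary 2.2].

Every positive $\psi$ is uniquely a sum $\psi_c+\psi_s$ of a positive $\sigma$-order continuous functional and a positive singular functional [15, Section 2.2 and Theorem C.4]. On $\ell_\infty$, the first part is given by a summable sequence and the second vanishes on $c_0$.

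**Definition 2.2.** An objective is *singular* if (P) attains the optimal value $1$ and every optimal solution of (D) has $\psi_c=0$. A system is *singular-free* if, for every $\varphi\in X^*$, every optimal solution of (D) has $\psi_s=0$.

When counting objectives we identify those that agree on $C$. The normalization ensures that positive multiples are not counted separately. Condition (4.1) of [15] asks that $\psi_c$ be optimal whenever $\psi$ is. It holds for all objectives of a singular-free system and fails for every singular objective.

### 2.2. Boundaries and Tame Sets.

Topological terms in $X^*$ refer to the weak\* topology unless stated otherwise. Fix a dense sequence $(\xi_i)$ in $B_X$. The norm $|f|_w=\sum_{i\ge1}2^{-i}|f(\xi_i)|$ induces this topology on bounded sets.

For a Slater system put
$$K=\{\psi\circ A:\psi\text{ positive},\ \psi(e)\le1\}\subseteq X^*.$$
This set is compact and convex and contains $0$. The functionals $\psi$ in its definition are exactly the linear minorants of the sublinear map $y\mapsto\inf\{t\ge0:y\preceq te\}$. By the Hahn–Banach theorem, $\rho(x)=\max_{f\in K}f(x)$. A *$C$-boundary* is a subset of $K$ on which this maximum is attained for every $x\in C$.

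**Definition 2.3.** A *cell* is a nonempty compact convex subset of $X^*$ with at most countably many extreme points. A set is *tame* if it is contained in a cell.

We use two classical facts [16]. By Choquet's theorem, each point of a cell is a countable convex combination of its extreme points. By Milman's theorem, the extreme points of the closed convex hull of a compact set belong to that set.

For cells $P$ and $Q$ we have $\operatorname{ext}(P+Q)\subseteq\operatorname{ext}P+\operatorname{ext}Q$ and $\operatorname{ext}\operatorname{conv}(P\cup Q)\subseteq\operatorname{ext}P\cup\operatorname{ext}Q$. Hence tameness is preserved by sums, finite unions, scalar multiples and closed absolutely convex hulls. Bounded finite dimensional sets are tame.

A sequence of sets $(G_n)$ *accumulates on* $W$ if its union is bounded and every convergent sequence $g_i\in G_{n_i}$ with $n_i\to\infty$ has its limit in $W$. The next two statements are proved in Appendix A.

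**Lemma 2.4.** *Let tame sets $G_n$ accumulate on a compact set $W$.*

*(a) For each $\varepsilon>0$ there is a countable union of cells $G'$ such that $\bigcup_nG_n\subseteq G'\subseteq\bigcup_n\overline{G_n}+\varepsilon B$ and $W\cup G'$ is compact.*

*(b) Suppose each $w\in W$ has the form $(1-\theta)g+\theta w'$ with $g\in\bigcup_nG_n$, $w'\in W$ and $0\le\theta<1$. Then $W$ is tame.*

**Corollary 2.5.** *(a) A compact set covered by countably many tame sets is tame.*

*(b) If for every $\varepsilon>0$ there is a tame $L$ with $S\subseteq L+\varepsilon B$, then $S$ is tame. In particular, norm compact sets are tame.*

## 3. Unavoidable Singular Prices.

For $x\in C$ let $K_x=\{f\in K:f(x)=\rho(x)\}$. We call these sets *faces*.

**Lemma 3.1.** *If $K$ has no countable $C$-boundary, then there are $\mathfrak c$ points $x\in C$ with $\rho(x)=1$ whose faces are pairwise disjoint.*

*Proof.* First observe that
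$$K_x\cap K_y=\emptyset\iff\rho(x+y)<\rho(x)+\rho(y).\tag{3.1}$$
Next, a nonempty intersection $\bigcap_nK_{x_n}$ is the face of the point $\sum_n2^{-n}x_n/(1+\|x_n\|)\in C$. Since $K$ is compact and metrizable, the intersection of a chain of faces is nonempty and equals the intersection of countably many of its members. By Zorn's lemma, every face contains a minimal face. Distinct minimal faces are disjoint.

Choosing one point from each minimal face gives a $C$-boundary, so there are uncountably many minimal faces. Let $T\subseteq C$ contain one point $x$ for each minimal face $K_x$. After deleting countably many points, we may assume that $T$ has no isolated points.

The inequality in (3.1) is an open condition on $(x,y)$ and holds for distinct points of $T$. We can therefore choose closed balls $U_s$, indexed by finite binary strings, with these properties:

- $U_s$ has its center in $T$ and positive radius at most $2^{-|s|}$;
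- $U_{s0}\cup U_{s1}\subseteq U_s$;
- the inequality in (3.1) holds on $U_{s0}\times U_{s1}$.

The infinite binary strings determine $\mathfrak c$ points of the closed set $C$ with pairwise disjoint faces. At most one of them has $\rho(x)=0$, since then $0\in K_x$. Rescale the others. □

**Theorem 3.2.** *If a narrow Slater system has no countable $C$-boundary, then it has $\mathfrak c$ singular objectives.*

*Proof.* For each point $x$ given by Lemma 3.1 choose $\varphi_x\in K_x$. For two different such points, $\varphi_x(y)<1=\varphi_y(y)$, so these objectives are distinct on $C$. Since $\varphi_x\le\rho$, the point $x$ is optimal for $\varphi_x$ with value $1$.

Put $s_x=e-Ax\succeq0$. Every optimal $\psi$ satisfies $\psi(e)=1$ and $\psi(Ax)\ge1$, so $\psi(s_x)=0$. Consider the decreasing sequence
$$u_n^x=(e-ns_x)^+.$$
We have $0\preceq e-u_n^x\preceq ns_x$, and hence $\psi_c(e)=\psi_c(u_n^x)$ for all $n$. If $u_n^x\downarrow0$, then $\psi_c(e)=0$, so $\psi_c=0$. In that case $\varphi_x$ is singular.

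Call $x$ exceptional if $u_n^x\downarrow0$ fails. Then there is $v_x\succ0$ with $v_x\preceq u_n^x$ for all $n$. For distinct exceptional $x$ and $y$, (3.1) gives $\delta>0$ with $s_x+s_y\succeq\delta e$. For $n\ge2/\delta$,
$$(e-ns_x)\wedge(e-ns_y)\preceq e-\tfrac n2(s_x+s_y)\preceq0.$$
Thus $u_n^x\wedge u_n^y=0$, and so $v_x\wedge v_y=0$. As $Y$ is narrow, fewer than $\mathfrak c$ points are exceptional, and $\mathfrak c$ points remain. □

The bound on the number of disjoint elements is exact.

**Example 3.3.** Given any Slater system, take the new constraint space $\ell_\infty(K)$ with unit $\mathbf 1$ and the map $x\mapsto(f(x))_{f\in K}$. The load, and hence the set $K$, is unchanged. An objective with optimal value $1$ is dominated on $C$ by some $f\in K$. Evaluation at $f$ is then an optimal price, and it is $\sigma$-order continuous. So the new system has no singular objective, although its disjoint families have size at most $\mathfrak c$. ◁

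Call $C$ *finitely bounded* if there are $g_1,\dots,g_m\in X^*$ with $\|x\|\le\max_ig_i(x)$ on $C$. Such a cone can be cut down to a bounded region by finitely many constraints. In the absence of $c_0$, no other cone allows a bounded region to escape the conundrum in a narrow space.

**Theorem 3.4.** *Suppose $X$ contains no isomorphic copy of $c_0$ and $C$ is not finitely bounded. Then every narrow Slater system on $C$ with a bounded feasible region has $\mathfrak c$ singular objectives.*

*Proof.* By Theorem 3.2 it suffices to rule out a countable $C$-boundary $\{a_n\}$. We have $\rho\ge\delta\|\cdot\|$ on $C$, and $C$ is not finitely bounded. So there are $y_k\in C$ with $\rho(y_k)=1$ and $|a_n(y_k)|\le2^{-k-1}$ for $n\le k$. By the intermediate value theorem we can choose $t_k\in[0,1]$ successively so that
$$\max_{I\subseteq\{1,\dots,k\}}\rho\Big(\sum_{i\in I}t_iy_i\Big)=1-2^{-k}.$$

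The finite subsums of $\sum t_iy_i$ are bounded. In a space without $c_0$, such a series converges unconditionally [2]. Its subsums, finite and infinite, then form a norm compact subset of $C$. One of them, say $x$, has $\rho(x)=1$. But for every $n$,
$$a_n(x)\le1-2^{-(n-1)}+\sum_{k\ge n}2^{-k-1}<1,$$
which contradicts the boundary property. □

**Remark 3.5.** The theorem applies to the nonnegative cones of $\ell_p$ and $L_p[0,1]$, $1<p<\infty$. These spaces are reflexive, and the cones contain weakly null sequences of unit vectors.

The conclusion that only singular prices are optimal also holds for a Slater point $\bar x\ne0$ in $C$. After translation the variables range over $C-\bar x\supseteq C$. Each point $x$ in Theorem 3.2 remains optimal for $\varphi_x$. Every optimal price satisfies $\psi(s_x)=0$ by complementary slackness, and is nonzero because $\varphi_x(2x)=2$. The rest of the proof is unchanged. Thus condition (4.1) of [15] fails for $\mathfrak c$ objectives.

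All continuous objectives on these spaces are $\sigma$-order continuous. Hence neither Theorem 4.2 nor Theorem 4.3 of [15] applies to any narrow system with a bounded feasible region in these cones. ◁

## 4. Resolving the Conundrum by Approximation.

The main step of the construction is Theorem 4.4, which shows that a bounded set with a countable boundary is tame. Sections 4.1 and 4.2 prove it and do not involve the cone $C$.

### 4.1. A Criterion for Tameness.

The following lemma chooses approximation errors in a way that survives passage to limits. It is proved in Appendix B.

**Lemma 4.1.** *Let $Z\subseteq X^*$ be compact, let $\Delta:Z\to[0,1]$ be lower semicontinuous, and let $L$ be tame with $f\in L+\Delta(f)B$ for all $f\in Z$. For each $0<\varepsilon\le1$ there is a compact set $R\subseteq Z\times X^*$, projecting onto $Z$, such that $\{f-h:(f,h)\in R\}$ is tame and*
$$\|h\|\le8(\Delta(f)+\varepsilon),\qquad|h|_w\le\varepsilon^2\qquad\text{for all }(f,h)\in R.$$

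**Proposition 4.2.** *Let $Z\subseteq X^*$ be compact, and let $0\le V_0\le V_1\le\dots\le1$ be continuous functions on $Z$ with pointwise limit $V$. Suppose there are tame sets $L_j$ such that*
$$f\in L_j+(V(f)-V_j(f))B\qquad\text{for all }f\in Z,\ j\ge0.$$
*Then $Z$ is tame.*

*Proof.* Put $\Delta_j=V-V_j$, which is lower semicontinuous, and put $\varepsilon_j=2^{-j}$. Apply Lemma 4.1 to $\Delta_j,L_j,\varepsilon_j$. This gives sets $R_j$ and tame sets $H_j=\{f-h:(f,h)\in R_j\}$. Define
$$T_j=\{h/t:(f,h)\in R_j,\ \Delta_j(f)+\varepsilon_j\le t\le2\}.$$
Each $T_j$ is compact and lies in $8B$, and its elements have $|\cdot|_w\le\varepsilon_j$. So $W=\{0\}\cup\bigcup_jT_j$ is compact. Since $Z\subseteq H_0+2T_0$, it suffices to show that $W$ is tame. We use Lemma 2.4(b).

For $k>j$ let $G_{jk}$ consist of the points $g=(h-h')/(t-t')$ for which, for some $f\in Z$,
$$(f,h)\in R_j,\quad(f,h')\in R_k,\quad\Delta_j(f)+\varepsilon_j\le t\le2,\quad t'=\Delta_k(f)+\varepsilon_k\le\varepsilon_j/2.$$
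Here $h-h'\in H_k-H_j$ and $t-t'\ge t/2\ge\varepsilon_j/2$. Hence $G_{jk}$ is tame, and its points satisfy $\|g\|\le24$ and $|g|_w\le4\varepsilon_j$.

Take $h/t\in T_j$ with its associated $f$. Since $\Delta_k(f)\to0$, we can choose $k,h',t'$ as above. Then
$$\frac ht=\Big(1-\frac{t'}t\Big)\frac{h-h'}{t-t'}+\frac{t'}t\cdot\frac{h'}{t'},\qquad\frac{h'}{t'}\in T_k.$$
After adding $\{0\}$ to the family $(G_{jk})$, every point of $W$ has the required representation.

It remains to show that this family, arranged in a sequence, accumulates on $W$. If $j\to\infty$, the limit is $0$. Otherwise pass to a subsequence in which $j$ is fixed and $k\to\infty$, and index the data by $k$. We may assume that $(f_k,h_k)\to(f,h)\in R_j$ and $t_k-t_k'\to\tau\le2$. Also $h_k'\to0$. For fixed $m$ and all $k\ge m$,
$$t_k-t_k'\ge V_m(f_k)-V_j(f_k)+\varepsilon_j-\varepsilon_k.$$
Letting $k\to\infty$ and then $m\to\infty$ gives $\tau\ge\Delta_j(f)+\varepsilon_j$. The limit $h/\tau$ therefore lies in $T_j$. □

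### 4.2. From Local to Global Flatness.

For bounded $L\subseteq X^*$ write $|z|_L=\sup_{f\in L}|f(z)|$. A convex Lipschitz function $u:X\to\mathbb R$ is *$r$-flat at $x$* if for each $\varepsilon>0$ there is a tame $L$ such that
$$u(x+z)\le u(x)+\varepsilon\qquad\text{whenever }\|z\|\le r\text{ and }|z|_L\le1.$$

**Lemma 4.3.** *If $u$ is $r$-flat at every point of $\bar x+18rB_X$, then $u$ is $2r$-flat at $\bar x$.*

*Proof.* Translate and rescale so that $\bar x=0$ and $r=1$, and fix $\varepsilon>0$. Choose finite dimensional subspaces $\{0\}=E_0\subseteq E_1\subseteq\cdots$ with dense union. Choose finite sets $N_j\subseteq B$ with $\|x\|\le2|x|_{N_j}$ on $E_j$.

The set $E_j\cap18B_X$ is norm compact and $u$ is Lipschitz. Applying flatness on a finite net gives a tame set $L_j$ such that, with $D_j=\{z\in B_X:|z|_{L_j}\le1\}$,
$$u(x+z)\le u(x)+2^{-j}\varepsilon\qquad(x\in E_j\cap18B_X,\ z\in D_j).\tag{4.1}$$
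Enlarge $L_j$ so that it is compact and absolutely convex and contains $2^j(N_0\cup\dots\cup N_j)$. Since $D_j$ is a convex neighborhood of $0$, the set $D_j\cap\bigcup_kE_k$ is dense in $D_j$.

A *chain* is a sum $z_1+\dots+z_n$, possibly empty, with
$$0=j_0<j_1<\dots<j_n,\qquad z_i\in D_{j_{i-1}}\cap E_{j_i}.$$
Let $Z$ be the set of $f\in X^*$ that are at most $1$ on every chain.

**Claim 1.** *The set $Z$ is tame.*

*Proof of Claim 1.* The set $Z$ is closed, and its elements are at most $1$ on $D_0$. So $Z$ is compact. Let $V_k(f)$ be the supremum of $f$ over chains with $j_n\le k$. These chains form a bounded subset of $E_k$, so $V_k$ is continuous. On $Z$ the functions $V_k\ge0$ increase to a limit $V\le1$.

A chain with $j_n\le j$ can be made to end at $j$, by appending a zero term if necessary. It can then be continued by any element of $D_j\cap\bigcup_kE_k$. Hence
$$\sup_{D_j}f\le V(f)-V_j(f)\le1.$$
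The polar of $D_j$ is $\operatorname{conv}(B\cup L_j)\subseteq B+L_j$. Thus $f\in L_j+(V(f)-V_j(f))B$, and Proposition 4.2 applies. †

**Claim 2.** *If $y$ is a convex combination of chains and $\|y\|\le7$, then $u(y/3)\le u(0)+2\varepsilon$.*

*Proof of Claim 2.* An individual chain may leave the ball on which (4.1) holds. We therefore process all the chains together, averaging as we go.

List their terms as $z_\alpha\in D_{s_\alpha}\cap E_{t_\alpha}$, where $s_\alpha<t_\alpha$ are the consecutive indices belonging to the term. Let $m_\alpha$ be the coefficient of the chain containing $z_\alpha$. Then $y=\sum m_\alpha z_\alpha$ and
$$\sum_{s_\alpha\le k<t_\alpha}m_\alpha\le1\qquad\text{for every }k.\tag{4.2}$$
Put $y_k=\sum_{t_\alpha\le k}m_\alpha z_\alpha\in E_k$ and $I_k=\{\alpha:s_\alpha<k<t_\alpha\}$. For $k\ge1$ and $g\in N_k$, (4.2) and the choice of $L_s$ give
$$|g(y_k)|\le\|y\|+\sum_{\alpha\in I_k}m_\alpha+\sum_{s\ge k}2^{-s}\le9.$$
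So $\|y_k\|\le18$ for all $k$.

Let $\mu_k=3-\sum_{\alpha\in I_k}m_\alpha\ge2$, and define $x_k$ recursively by
$$\mu_kx_k=y_k-\sum_{\alpha\in I_k}m_\alpha x_{s_\alpha}.$$
Then $x_0=0$, and by induction $x_k\in E_k\cap18B_X$. For large $k$ we have $x_k=y/3$.

The disjoint unions $I_k\cup\{\alpha:s_\alpha=k\}$ and $I_{k+1}\cup\{\alpha:t_\alpha=k+1\}$ are equal. Subtracting consecutive defining equations therefore gives
$$\mu_{k+1}x_{k+1}=\Big(\mu_k-\sum_{s_\alpha=k}m_\alpha\Big)x_k+\sum_{t_\alpha=k+1}m_\alpha(x_{s_\alpha}+z_\alpha).$$
The coefficients on the right are nonnegative and sum to $\mu_{k+1}$. By convexity, (4.1) and induction, $u(x_k)\le u(0)+\varepsilon\sum_{j<k}2^{-j}$. †

Finally, let $\|z\|\le2$ and $|z|_{3Z}\le1$. By the bipolar theorem, $3z$ is a norm limit of convex combinations of chains, and these eventually have norm at most $7$. Claim 2 gives $u(z)\le u(0)+2\varepsilon$. The set $3Z$ is tame by Claim 1. □

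Write $\sigma_S(x)=\sup_{f\in S}f(x)$.

**Theorem 4.4.** *Let $S\subseteq X^*$ be bounded, and let $S_1,S_2,\dots$ be nonempty tame subsets of $S$. Suppose that for each $x\in X$ there is an $n$ with $\sigma_{S_n}(x)=\sigma_S(x)$. Then $S$ is tame.*

*Proof.* Put $u(x)=\sup_n(\sigma_{S_n}(x)+1/n)$. This function is convex and Lipschitz, with $u\ge\sigma_S$ and $u(0)=1$.

Fix $x$ and choose $m$ with $\sigma_{S_m}(x)=\sigma_S(x)$. On some neighborhood $U$ of $x$ we have $\sigma_S+1/(2m)<\sigma_{S_m}+1/m$. On $U$, only the indices $n\le2m$ contribute to $u$. Thus $|u(y)-u(y')|\le|y-y'|_L$ for $y,y'\in U$, where $L=S_1\cup\dots\cup S_{2m}$ is tame. It follows that $u$ is $r$-flat at $y$ whenever $y+rB_X\subseteq U$.

Suppose $u$ is not $r$-flat at $0$ for some $r>0$. Lemma 4.3 yields points $x_i$, with $x_0=0$ and $\|x_{i+1}-x_i\|\le9r2^{-i}$, such that $u$ is not $2^{-i}r$-flat at $x_i$. These points converge, which contradicts the preceding paragraph at their limit.

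So for every $r>0$ there is a compact, absolutely convex, tame set $L$ such that $\sigma_S(z)\le2$ whenever $\|z\|\le r$ and $|z|_L\le1$. Taking polars gives $S\subseteq2L+(2/r)B$. Now apply Corollary 2.5(b). □

### 4.3. The Construction.

Call $C$ *standard* if $C=X$, or if $X$ is $c_0$ or $\ell_p$ with $1\le p<\infty$ and $C$ is its nonnegative cone.

For $\ell_1$ we need Simons' inequality [19]. Let $(u_k)$ be a uniformly bounded sequence of real functions on a set $T$, and suppose every countable convex combination of the $u_k$ attains its supremum. Then
$$\sup_T\limsup_ku_k\ \ge\ \inf\{\sup_Tu:u\in\operatorname{conv}\{u_k\}\}.$$

**Lemma 4.5.** *Suppose $C$ is standard and $K$ has a countable $C$-boundary, or suppose $K$ is tame. For each $\varepsilon>0$ there are compact sets $K_m$ with union $K$ and continuous maps $\gamma_m:K_m\to X^*$ such that the sets $G_m=\gamma_m(K_m)$ are tame and accumulate on $K$, and*
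$$f(x)\le\gamma_m(f)(x)\le\rho(x)+\varepsilon\|x\|\qquad(f\in K_m,\ x\in C).\tag{4.3}$$

*Proof.* If $K$ is tame, take $K_m=K$ and let $\gamma_m$ be the identity. By Theorem 4.4 applied to singletons, this covers the case $C=X$.

In the remaining cases let $\{a_n\}$ be a $C$-boundary. Let $\pi_m$ keep the first $m$ coordinates of a sequence, and put $\tau_m=I-\pi_m$. On bounded subsets of $X^*$, convergence is coordinatewise. The maps $\gamma_m$ below are uniformly bounded and preserve the first $m$ coordinates, so the sets $G_m$ accumulate on $K$.

*Case 1: $X=c_0$ or $X=\ell_p$, $1<p<\infty$.* Put $S=\{g:|g|\le f^+\text{ for some }f\in K\}$. Given $x\in X$, compactness yields $f\in K$ with $\sigma_S(x)=f^+(|x|)$. Let $y\in C$ be the restriction of $|x|$ to the coordinates where $f$ is positive. For some $n$,
$$\sigma_S(x)=f(y)\le a_n(y)\le a_n^+(|x|).$$
The sets $S_n=\{g:|g|\le a_n^+\}\subseteq S$ are norm compact, hence tame. Theorem 4.4 shows that $S$ is tame. Now set
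$$K_m=\{f\in K:\|\tau_mf\|\le\varepsilon\},\qquad\gamma_m(f)=\pi_mf+\tau_mf^+.$$
The sets $K_m$ cover $K$. We have $\gamma_m(f)\ge f$ and $\|\gamma_m(f)-f\|\le\varepsilon$, which gives (4.3). Also $G_m\subseteq\pi_mK+S$ is tame.

*Case 2: $X=\ell_1$.* We first show that each $f\in K$ satisfies $f\le v+(\varepsilon/2)\mathbf 1$ for some finite convex combination $v$ of the $a_n$. Otherwise the minimax theorem gives unit vectors $x_k\in C$ with $(a_n-f)(x_k)<-\varepsilon/2$ for $n\le k$. Consider the functions $u_k(n)=(a_n-f)(x_k)$ on $\mathbb N$. Every countable convex combination of them equals $n\mapsto(a_n-f)(x)$ for some $x\in C$. It attains its supremum, which is $\rho(x)-f(x)\ge0$. This contradicts Simons' inequality.

Enumerate the finite rational convex combinations of the $a_n$ as $(v_m)$, and set
$$K_m=\{f\in K:f\le v_m+\varepsilon\mathbf 1\},\qquad\gamma_m(f)=\pi_mf+\tau_m(v_m+\varepsilon\mathbf 1).$$
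The sets $K_m$ cover $K$, and $f\le\gamma_m(f)\le v_m+\varepsilon\mathbf 1$ gives (4.3). Each $G_m$ is bounded and finite dimensional, hence tame. □

**Theorem 4.6.** *Consider a Slater system with load $\rho$. Suppose $C$ is standard and $K$ has a countable $C$-boundary, or suppose $K$ is tame. Then for each $\eta>0$ there is a singular-free Slater system on $C$, with constraint space $\ell_\infty$, whose load satisfies*
$$\rho(x)\le\rho'(x)\le\rho(x)+\eta\|x\|\qquad(x\in C).$$

*Proof.* Fix $\varepsilon>0$. Apply Lemma 4.5, and then Lemma 2.4(a) with $W=K$. We obtain a countable union of cells $G'\supseteq\bigcup G_m$ such that $K\cup G'$ is compact and every element of $G'$ is at most $\rho+2\varepsilon\|\cdot\|$ on $C$. Enumerate the extreme points of these cells as $(q_n)_{n\ge1}$, with repetitions if necessary.

We claim that every $f\in\overline{\operatorname{conv}}(K\cup G')$ satisfies
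$$f\le\sum_n\lambda_nq_n\ \text{ on }C\qquad\text{for some }\lambda_n\ge0\text{ with }\sum_n\lambda_n=1.\tag{4.4}$$
Indeed, $f$ is the barycenter of a Borel probability measure on $K\cup G'$. Consider the Borel map that fixes $G'$ and sends $g\in K\setminus G'$ to $\gamma_m(g)$, where $m$ is least with $g\in K_m$. The image measure is carried by $G'$, and by (4.3) its barycenter dominates $f$ on $C$. Split $G'$ into countably many Borel sets, each contained in one of the cells. Each part of positive mass has its barycenter in that cell. Choquet's theorem now gives (4.4).

Define $A'x=\big((1+\varepsilon/n)q_n(x)\big)_{n\ge1}\in\ell_\infty$, with order unit $\mathbf 1$. Applying (4.4) to the elements of $K$ gives $\rho\le\sup_nq_n$ on $C$. Hence
$$\rho\le\rho'\le(1+\varepsilon)(\rho+2\varepsilon\|\cdot\|)\quad\text{on }C.$$
For small $\varepsilon$ this is the required estimate.

Let $\psi$ be dual feasible for some objective of the new system, and suppose $s=\psi_s(\mathbf 1)>0$. Since $\psi_s$ vanishes on $c_0$, the functional $f(x)=\psi_s(A'x)/s$ satisfies $f\le\sup_nq_n$ on all of $X$. So $f\in\overline{\operatorname{conv}}\{q_n\}$, and we may choose $(\lambda_n)$ as in (4.4). Put
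$$\psi'(y)=\psi_c(y)+s\sum_n\frac{\lambda_n}{1+\varepsilon/n}\,y_n.$$
Then $\psi'$ is positive and $\psi'(A'x)\ge\psi(A'x)$ on $C$, so $\psi'$ is dual feasible. Moreover $\psi'(\mathbf 1)<\psi(\mathbf 1)$. Thus $\psi$ is not optimal. □

### 4.4. The Dichotomy.

**Theorem 4.7.** *For a Slater system on a standard cone, exactly one of the following holds.*

*(a) There is $\delta>0$ such that every narrow Slater system within distance $\delta$ has $\mathfrak c$ singular objectives.*

*(b) For every $\eta>0$ there is a singular-free Slater system with constraint space $\ell_\infty$ within distance $\eta$.*

*Proof.* Suppose (a) fails. Then there are arbitrarily close narrow systems with fewer than $\mathfrak c$ singular objectives. By Theorem 3.2 each has a countable $C$-boundary. Theorem 4.6 and the triangle inequality give (b).

The two statements exclude each other, because $\ell_\infty$ is narrow and a singular-free system has no singular objective. □

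A Banach space is *isomorphically polyhedral* if, in some equivalent norm, the unit ball of every finite dimensional subspace is a polytope. Fonf [6, 7] proved that a separable Banach space has this property if and only if the dual ball of some equivalent norm has a countable boundary.

**Corollary 4.8.** *Let $C=X$. If $X$ is isomorphically polyhedral, every Slater system satisfies (b). Otherwise every Slater system with a bounded feasible region satisfies (a).*

*Proof.* In the first case, Fonf's theorem and Theorem 4.4 show that $B$ is tame. Hence every $K$ is tame, and Theorem 4.6 applies.

In the second case, all sufficiently close systems also have bounded feasible regions. Suppose one of them, with load $\rho$ and associated set $K$, had a countable $X$-boundary $\{a_n\}$. Then $\rho(x)+\rho(-x)$ would be an equivalent norm whose dual ball $K-K$ has the countable boundary $\{a_n-a_m\}$. This contradicts Fonf's theorem. Theorem 3.2 now gives (a). □

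**Remark 4.9.** Approximation is essential in (b). The Euclidean disc satisfies (b), but by Theorem 3.2 every narrow system that describes it exactly has $\mathfrak c$ singular objectives.

The lower bounds of Section 3 hold for all closed convex cones. We have derived the construction from a countable boundary only for standard cones. In particular, we leave open whether Theorem 4.7 holds for unbounded feasible regions in the nonnegative cone of $L_p[0,1]$. ◁

## Appendix A. Properties of Tame Sets.

**Lemma A.1.** *A nonempty intersection of a cell $Q$ with a half-space $H=\{f:f(x)\le t\}$, $x\in X$, is a cell.*

*Proof.* Let $f$ be an extreme point of $Q\cap H$. Write $f=\sum\lambda_iq_i$ as a countable convex combination of distinct $q_i\in\operatorname{ext}Q$, with all $\lambda_i>0$.

Suppose at least three terms occur. Three distinct extreme points are affinely independent. So there is $v=\sum_{i\le3}\nu_iq_i\ne0$ with $\sum\nu_i=0$, $v(x)=0$ and $|\nu_i|\le\lambda_i$. Then $f\pm v\in Q\cap H$, a contradiction.

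Hence $f$ is an endpoint of $[q,q']\cap H$ for some $q,q'\in\operatorname{ext}Q$. There are only countably many such points. □

**Lemma A.2.** *If $L$ is tame and $\varepsilon>0$, there is a compact set $L'$ that is a countable union of cells and satisfies $L\subseteq L'\subseteq\overline L+\varepsilon B$.*

*Proof.* We may assume that $L$ is compact and lies in a symmetric cell $Q$. Choose $\delta>0$ with $2\delta Q\subseteq\varepsilon B$. Enumerate the finite rational linear combinations of extreme points of $Q$ as $(v_n)$. By Choquet's theorem, the compact sets $L_n=L\cap(v_n+\delta Q)$ cover $L$.

Let $U_n=\{f:|f(\xi_i)|\le1/n\text{ for }i\le n\}$. Choose finite sets $F_n\subseteq L_n$ with $L_n\subseteq F_n+U_n$, and put
$$L'=\bigcup_n\big(F_n+(2\delta Q\cap U_n)\big).$$
Since $L_n-L_n\subseteq2\delta Q$, we have $L\subseteq L'\subseteq L+\varepsilon B$. By Lemma A.1, each term of the union is a finite union of cells. A convergent sequence taken from terms with $n\to\infty$ has its limit in $L$. Therefore $L'$ is compact. □

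*Proof of Lemma 2.4.* (a) Apply Lemma A.2 to $G_n$ with tolerance $\varepsilon/n$ to obtain $G_n'$. The compact sets $G_n'$ still accumulate on $W$. So $G'=\bigcup G_n'$ has the stated properties.

(b) Let $P=\overline{\operatorname{conv}}(W\cup G')$. By Milman's theorem, $\operatorname{ext}P\subseteq W\cup G'$. If $w=(1-\theta)g+\theta w'$ is extreme, then $w=g$. Hence $\operatorname{ext}P\subseteq G'$. Each extreme point of $P$ is then extreme in one of the countably many cells that form $G'$, so $P$ is a cell. □

*Proof of Corollary 2.5.* (a) Intersect the covering sets with the compact set, and apply Lemma 2.4(b) with $\theta=0$.

(b) Choose compact tame sets $L_n$ with $S\subseteq L_n+4^{-n}B$ for $n\ge0$. The set
$$W=\{0\}\cup\bigcup_{n\ge1}2^n\big((L_n-L_{n-1})\cap5\cdot4^{-n}B\big)$$
is compact, and it is tame by (a). For $f\in S$ choose $l_n\in L_n$ with $\|f-l_n\|\le4^{-n}$. Then
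$$f=l_0+\sum_{n\ge1}(l_n-l_{n-1})\in L_0+\overline{\operatorname{conv}}\,W.\qquad\square$$

## Appendix B. Proof of Lemma 4.1.

We may assume that $L$ is compact. Put $r_i=2^i\varepsilon$, choose $m\ge0$ with $r_m\ge1$, and let $\eta=\varepsilon^2/(m+1)$. The sets $Z_i=\{f\in Z:\Delta(f)\le r_i\}$, $0\le i\le m$, are compact, and $Z_m=Z$. Set $Z_{-1}=R_{-1}=\emptyset$.

We construct compact sets $R_i\subseteq Z_i\times X^*$, projecting onto $Z_i$, such that:

1. $R_i\cap(Z_{i-1}\times X^*)=R_{i-1}$;
2. $\|h\|\le4r_i$ and $|h|_w\le(i+1)\eta$ for $(f,h)\in R_i$;
3. $H_i=\{f-h:(f,h)\in R_i\}$ is tame.

Suppose $R_{i-1}$ has been constructed. For each $n\ge0$ fix a finite $2^{-n}$-net $F_n\subseteq3r_iB$ of the ball $3r_iB$ with respect to $|\cdot|_w$.

Let $f\in Z_i\setminus Z_{i-1}$, and write $f=l+b$ with $l\in L$ and $\|b\|\le r_i$. If $Z_{i-1}$ is empty, put $h'=0$ and $\delta(f)=\eta$. Otherwise choose a $|\cdot|_w$-nearest point $f'\in Z_{i-1}$ and a pair $(f',h')\in R_{i-1}$, and put $\delta(f)=\min\{\eta,|f-f'|_w\}>0$. In both cases $\|b-h'\|\le3r_i$.

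Let $n(f)$ be the least $n\ge0$ with $2^{-n}\le\delta(f)$. Choose $v\in F_{n(f)}$ with $|b-h'-v|_w\le2^{-n(f)}$, and set $h=b-v$. Then
$$\|h\|\le4r_i,\qquad|h-h'|_w\le\delta(f),\qquad f-h\in L+F_{n(f)}.$$
Let $R_i$ be the closure of the union of $R_{i-1}$ with all these pairs $(f,h)$. It is compact, projects onto $Z_i$, and has property 2.

Consider a limit $(f,h)$ of new pairs $(f_k,h_k)$. After passing to a subsequence there are two possibilities.

- If $n(f_k)$ equals a constant $n$, then $f\notin Z_{i-1}$ and $f-h\in L+F_n$.
- If $n(f_k)\to\infty$, then $\delta(f_k)\to0$. Hence $|f_k-f_k'|_w\to0$ and $|h_k-h_k'|_w\to0$, so $(f,h)\in R_{i-1}$.

This proves property 1. It also shows that the compact set $H_i$ is covered by $H_{i-1}$ and the tame sets $L+F_n$. Property 3 follows from Corollary 2.5(a).

Take $R=R_m$. Given $(f,h)\in R$, let $i$ be least with $f\in Z_i$. By property 1, $(f,h)\in R_i$. Since $r_i\le2(\Delta(f)+\varepsilon)$, property 2 gives $\|h\|\le8(\Delta(f)+\varepsilon)$ and $|h|_w\le\varepsilon^2$. □
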